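# Sharp analysis of target data-dependent greedy kernel algorithms: Exact exponential rates and optimal $L^q$ convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\beta$-greedy algorithms of Wenzel, Santin and Haasdonk choose the centers of a kernel interpolant by weighing the residual against the power function. Their convergence theorem has an exponential and an algebraic case. We improve both.

For kernels whose Kolmogorov widths decay like $\exp(-c_0n^\alpha)$, the known rate of $f$-greedy retains only the fraction $2^{-(2+\alpha)}$ of the exponent. We show that $f$-greedy attains the whole exponent. More generally, we raise the exponent for every $0<\beta<\infty$, and we prove that the new value is best possible for every $\beta\ge1$.

For Sobolev kernels of smoothness $\tau$ in dimension $d$ and $0<\beta<1$, the known rate misses the optimal order $n^{-\tau/d}$ by the factor $n^{(1-\beta)/2}$. We show that this loss disappears in $L^q$ exactly up to an explicit critical value $q_\beta>2$, and we determine the exact convergence exponent for every $q$.

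## 1 Introduction

We first fix the notation. Let $k$ be a strictly positive definite kernel on a set $\Omega$ with $k(x,x)\le1$. Its native space is $\mathcal H$, with norm $\|\cdot\|$, while $\|\cdot\|_q$ is the norm of $L^q(\Omega)$ and $\|\cdot\|_\infty$ the supremum norm. For a finite set $X\subset\Omega$, the interpolant of $f\in\mathcal H$ is its orthogonal projection onto $V(X):=\operatorname{span}\{k(\cdot,x):x\in X\}$. The power function and the Kolmogorov widths are
$$P_X(x):=\operatorname{dist}(k(\cdot,x),V(X)),\qquad d_m:=\inf_{\dim Y\le m}\ \sup_{x\in\Omega}\operatorname{dist}(k(\cdot,x),Y).$$

For nested sets $X_i=\{x_1,\dots,x_i\}$ we write $s_i$ for the interpolant, $r_i:=f-s_i$ and $P_i:=P_{X_i}$. The *$\beta$-greedy algorithm* [15] starts from $X_0=\emptyset$ and takes
$$x_{i+1}\in\operatorname*{arg\,max}_{x\in\Omega\setminus X_i}\ |r_i(x)|^\beta P_i(x)^{1-\beta}.$$
As in [15], maximizers are assumed to exist. Ties are broken arbitrarily. The values $\beta=0,\frac12,1$ give $P$-, $f\cdot P$- and $f$-greedy, and $f/P$-greedy is the limit $\beta\to\infty$. We set $\underline\beta:=\min\{1,\beta\}$ and $\overline\beta:=\max\{1,\beta\}$.

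Wenzel, Santin and Haasdonk [15, Corollary 11] proved the following. If suitable sets of $m$ points have power functions bounded by $C_0m^{-\alpha}$ or by $C_0e^{-c_0m^\alpha}$, then, respectively,
$$\min_{n<i\le2n}\|r_i\|_\infty\le Cn^{-\underline\beta/2}\,(\log(n)/n)^{\alpha/\overline\beta}\,\|r_{n+1}\|,\tag{1}$$
$$\min_{n<i\le2n}\|r_i\|_\infty\le Cn^{-\underline\beta/2}\exp\big(-2^{-(2+\alpha)}c_0n^\alpha/\overline\beta\big)\,\|r_{n+1}\|.\tag{2}$$

Later work has concentrated on (1). Using the entropy estimates of Li and Siegel [9], the logarithm was removed for Sobolev kernels in [11], and for generalized interpolation in [5]. For $\beta\le1$ this gives the order $n^{-\tau/d+(1-\beta)/2}$. Karvonen and Santin [8] obtained the same order in the native norm for kernel mean embeddings, and the order $n^{-\tau/d}$ for $\beta\ge1$ and suitable doubling measures. In $L^2$, the order $n^{-\tau/d}$ is known for $\beta=0$ [14] and $\beta=1$ [11], but to our knowledge for no value in between.

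The analysis of [11] leaves (2) unchanged. Comparisons with the widths that need no decay assumption are given for $P$-greedy in [3, 10], but they do not cover target data-dependent rules.

Our first result replaces (2) by
$$\min_{n<i\le2n}\|r_i\|_\infty\le\exp\big(-(\kappa(\alpha,\beta)-o(1))\,c_0n^\alpha\big)\,\|r_{n+1}\|,\tag{3}$$
where
$$\kappa(\alpha,\beta):=\sup_{0\le x<1}\frac{1-\underline\beta\,x^{1+\alpha}}{(1+\alpha)(\overline\beta-\underline\beta\,x)}.$$
Already $x=0$ gives more than three times the constant in (2). For $f$-greedy we have $\kappa(\alpha,1)=1$. For all $\beta\ge1$, the constant $\kappa(\alpha,\beta)$ cannot be increased. For $\alpha=1$ the comparison reads as follows.

| | constant in (2) | constant in (3) |
|---|---|---|
| $0<\beta<1$ | $1/8$ | $1/(1+\sqrt{1-\beta})$ |
| $\beta=1$ | $1/8$ | $1$ (optimal) |
| $1<\beta<\infty$ | $1/(8\beta)$ | $\beta-\sqrt{\beta^2-1}$ (optimal) |

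Our second result concerns Sobolev kernels. With $\nu:=\tau-d/2$, we prove for $0\le\beta<1$ that
$$\min_{n<i\le2n}\|r_i\|_{q}\le Cn^{-\tau/d}\|r_{n+1}\|\qquad\text{for }1\le q\le q_\beta:=\frac{2+\beta d/\nu}{1-\beta}.\tag{4}$$
For example, $f\cdot P$-greedy has optimal order in $L^q$ for all $q\le4+d/\nu$, a gain of $n^{-1/4}$ over the previous bound. For every Sobolev kernel, (4) fails when $q>q_\beta$.

Section 2 collects background material. Section 3 proves a determinant inequality in Hilbert spaces, and Section 4 contains the main estimates for kernels. The rates are derived in Section 5. Section 6 gives the examples that prove sharpness, and Section 7 lists what remains open.

## 2 Background results on kernel interpolation

We refer to [13] for the general theory. Unnumbered constants $c,C>0$ may change between occurrences and never depend on $f$ or $n$.

### 2.1 Greedy kernel interpolation

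If the algorithm stops because a residual vanishes, we set all later residuals to zero. For each step put
$$p_i:=P_i(x_{i+1}),\qquad a_i:=|r_i(x_{i+1})|/p_i,\qquad \eta_i:=a_i^\beta p_i .$$
Thus $\eta_i$ is the maximal value of the selection criterion. The Newton basis gives $a_i^2=\|r_i\|^2-\|r_{i+1}\|^2$.

We also use the estimates of [15, Lemma 7],
$$\|r_i\|_\infty\le\eta_i\|r_i\|^{1-\beta}\quad(\beta\le1),\qquad\qquad \|r_i\|_\infty^\beta\le\eta_i\quad(\beta\ge1).\tag{5}$$
The first follows from $|r_i(x)|\le P_i(x)\|r_i\|$, and the second from $P_i\le1$.

### 2.2 Kernels of finite smoothness

**Assumption S.** The set $\Omega\subset\mathbb R^d$ is the closure of a bounded Lipschitz domain. Up to equivalent norms, $\mathcal H$ is the space of restrictions to $\Omega$ of functions in $H^\tau(\mathbb R^d)$, where $\tau>d/2$ is real.

This covers the Matérn and Wendland kernels. Under Assumption S we have $d_m\le C(m+1)^{-\nu/d}$, see [15, Sections 2.1 and 5]. Moreover, every $x\in\Omega$ is the apex of a cone in $\Omega$ of fixed aperture and radius $t_0\le1$.

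Fix an integer $M>\tau$, and let $\Pi$ be the space of polynomials of degree less than $M$. For $u\in H^\tau(\mathbb R^d)$ define
$$\operatorname{osc}_tu(x):=\min_{\pi\in\Pi}\|u-\pi\|_{L^\infty(B(x,t))},\qquad G_u(x):=\sup_{t>0}t^{-\tau}\operatorname{osc}_tu(x).$$
Such maximal functions are classical [4]. We include a proof of the bound that we need.

**Lemma 1.** *We have $\|G_u\|_{L^2(\mathbb R^d)}\le C\|u\|_{H^\tau(\mathbb R^d)}$.*

*Proof.* For $v\in H^M$, the Bramble–Hilbert lemma gives $\operatorname{osc}_tv(x)^2\le Ct^{2M-d}|v|^2_{H^M(B(x,t))}$. Hence
$$\|\operatorname{osc}_tv\|_{L^2}^2\le C\int|t\omega|^{2M}|\hat v(\omega)|^2\,d\omega .$$

Next fix $d/2<s<\tau$ and $\chi\in C_c^\infty$ equal to one on the unit ball. For $w\in H^s$, the Sobolev embedding gives $\operatorname{osc}_1w(x)\le C\|\chi(\cdot-x)w\|_{H^s}$. By Plancherel's theorem and Peetre's inequality,
$$\int\|\chi(\cdot-x)w\|_{H^s}^2\,dx=C\iint(1+|\omega|^2)^s|\hat\chi(\omega-\zeta)|^2|\hat w(\zeta)|^2\,d\zeta\,d\omega\le C\|w\|_{H^s}^2 .$$
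Scaling yields $\|\operatorname{osc}_tw\|_{L^2}^2\le C\int(1+|t\omega|)^{2s}|\hat w|^2$. Splitting $u=v+w$ at the frequency $|\omega|=1/t$, we obtain
$$\|\operatorname{osc}_tu\|_{L^2}^2\le C\int\min\{|t\omega|^{2M},|t\omega|^{2s}\}\,|\hat u(\omega)|^2\,d\omega .$$

Since $\operatorname{osc}_tu$ is nondecreasing in $t$, we have $G_u^2\le C\sum_{t\in2^{\mathbb Z}}t^{-2\tau}(\operatorname{osc}_tu)^2$. As $s<\tau<M$, summing over $t$ gives $\|G_u\|_{L^2}^2\le C\int|\omega|^{2\tau}|\hat u|^2$. ∎

## 3 Determinant estimates in an abstract setting

In this section $\mathcal H$ is any real Hilbert space, and $d_m$ denotes the widths of a bounded set $\mathcal F\subset\mathcal H$. Let $g_1,\dots,g_n\in\mathcal F$ be linearly independent, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of
$$E:\mathcal H\to\mathbb R^n,\qquad Eu:=(\langle u,g_l\rangle)_{l=1}^n .$$

**Lemma 2.** *For $0\le m<n$ we have $\sum_{j>m}\sigma_j^2\le nd_m^2$. Consequently, with $N:=n-m$,*
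$$\prod_{j>m}\sigma_j\le\Big(\frac nN\Big)^{N/2}d_m^N\qquad\text{and}\qquad\prod_{j>m}\sigma_j\le n^{N/2}\prod_{j=m}^{n-1}d_j.\tag{6}$$
*If $d_m\le C_0(m+1)^{-\alpha}$ for all $m\ge0$, then*
$$\Big(\prod_{j=1}^n\sigma_j\Big)^{1/n}\le C_0(2e)^{\alpha+1/2}n^{-\alpha}.\tag{7}$$

*Proof.* By the Eckart–Young theorem,
$$\sum_{j>m}\sigma_j^2=\min_{\dim Y\le m}\sum_{l=1}^n\operatorname{dist}(g_l,Y)^2\le nd_m^2 .$$
The first bound in (6) follows from the inequality of arithmetic and geometric means, and the second from $\sigma_{j+1}^2\le nd_j^2$.

For (7), the choice $m=\lfloor j/2\rfloor$ gives $\sigma_j^2\le nd_m^2/(j-m)\le C_0^2\,n\,(2/j)^{1+2\alpha}$. Multiply these bounds and use $n!\ge(n/e)^n$. ∎

The analyses in [3, 9, 15] rest on bounding the volume spanned by the $g_l$. For exponentially decaying widths this loses part of the exponent, because the large singular values enter the product. We instead pair the $g_l$ with a second family, so that the resulting matrix has bounded entries. Each large singular value then costs at most a factor $n$.

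Triangular matrices of this kind are familiar from empirical interpolation [1] and from the Banach space part of [3]. The splitting of a determinant along a subspace is also taken from [3].

**Theorem 3.** *Let $u_1,\dots,u_n\in\mathcal H$ satisfy $|\langle u_j,g_l\rangle|\le1$ for all $j,l$, and $\langle u_j,g_l\rangle=0$ for $l<j$. Let $0\le m<n$ and $N:=n-m$, and let $\Gamma$ be the largest Gram determinant of $N$ of the vectors $u_j$. Then*
$$\prod_{j=1}^n|\langle u_j,g_j\rangle|\le n^m\binom nN^{1/2}\Gamma^{1/2}\prod_{j>m}\sigma_j .$$

*Proof.* Define $S:\mathbb R^n\to\mathcal H$ by $Sc:=\sum_jc_ju_j$. The matrix $U:=ES$ is triangular, so the left-hand side equals $|\det U|$. Its entries are bounded by one, so its spectral norm is at most $n$.

Let $Y\subset\mathcal H$ be spanned by the first $m$ right singular vectors of $E$. The space $\{c:Sc\perp Y\}$ has dimension at least $N$. Choose $N$ orthonormal vectors in it as the columns of a matrix $Q$, and complete it to an orthogonal matrix $(Q,Q')$. Fischer's inequality gives
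$$(\det U)^2\le\det(Q'^TU^TUQ')\,\det(Q^TU^TUQ)\le n^{2m}\det(Q^TU^TUQ).$$

The restriction of $E$ to $Y^\perp$ has the nonzero singular values $\sigma_{m+1},\dots,\sigma_n$. It therefore multiplies $N$-dimensional volumes by at most their product. Since the range of $SQ$ lies in $Y^\perp$,
$$\det(Q^TU^TUQ)\le\det(Q^TS^*SQ)\prod_{j>m}\sigma_j^2 .$$

By interlacing, $\det(Q^TS^*SQ)$ is at most the product of the $N$ largest eigenvalues of the Gram matrix $S^*S$. This is at most the $N$-th elementary symmetric function of the eigenvalues, which is the sum of the principal minors of order $N$. That sum is at most $\binom nN\Gamma$. ∎

## 4 Analysis of $\beta$-greedy algorithms in the kernel setting

### 4.1 Comparison with the Kolmogorov widths

In this subsection the kernel is arbitrary. Let $I=\{i_1<\dots<i_n\}\subset\mathbb N_0$ be any set of indices with $r_i\ne0$ for $i\in I$. We apply Section 3 to
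$$\mathcal F=\{k(\cdot,x):x\in\Omega\},\qquad g_j=k(\cdot,x_{i_j+1}),\qquad u_j=r_{i_j}/\|r_{i_j}\|_\infty .$$
For $l<j$ the point $x_{i_l+1}$ belongs to $X_{i_j}$, so the hypotheses of Theorem 3 hold. For the same reason $p_{i_j}\le\operatorname{dist}(g_j,\operatorname{span}\{g_l:l<j\})$. The product of these distances is the volume spanned by the $g_j$, and so
$$\prod_{i\in I}p_i\le\prod_{j=1}^n\sigma_j.\tag{8}$$

**Theorem 4.** *Let $0\le m<n$.*

*a) The $f$-greedy algorithm satisfies*
$$\min_{i\in I}\|r_i\|_\infty\le\sqrt e\;n^{n/(n-m)}\,(n-m)^{-3/2}\,d_m\,\|r_{i_1}\| .$$

*b) For every $\beta$-greedy algorithm with $0<\beta<\infty$, the quantity $\varepsilon:=\min_{i\in I}\|r_i\|_\infty/\|r_i\|$ satisfies*
$$\varepsilon^{\,\overline\beta n-\underline\beta m}\le n^n\prod_{j=0}^{m-1}d_j^{\,1-\underline\beta}\ \prod_{j=m}^{n-1}d_j .$$

*Proof.* Put $N:=n-m$ and $\xi_i:=|r_i(x_{i+1})|/\|r_i\|_\infty$. The left-hand side in Theorem 3 is $\prod_{i\in I}\xi_i$.

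a) Here $\xi_i=1$. Let $\mu:=\min_{i\in I}\|r_i\|_\infty$. For $l_1<\dots<l_N$ in $I$, the vectors $r_{l_1},\dots,r_{l_N}$ have the same Gram determinant as
$$r_{l_1}-r_{l_2},\ \dots,\ r_{l_{N-1}}-r_{l_N},\ r_{l_N}.$$
These vectors are orthogonal, because the spaces $V(X_i)$ are nested. Their squared norms add up to $\|r_{l_1}\|^2\le\|r_{i_1}\|^2$. Therefore $\Gamma\le(\|r_{i_1}\|^2/(N\mu^2))^N$.

Theorem 3, the first bound in (6) and $\binom nN\le(en/N)^N$ now give
$$1\le n^m\Big(\frac{en}N\cdot\frac{\|r_{i_1}\|^2}{N\mu^2}\cdot\frac nN\,d_m^2\Big)^{N/2}.$$
Solving for $\mu$ proves the claim.

b) Since $\|u_j\|\le1/\varepsilon$, Hadamard's inequality gives $\Gamma\le\varepsilon^{-2N}$. Write $\Delta_m:=\prod_{j=m}^{n-1}d_j$. Theorem 3 with $\binom nN\le n^N$, together with (8) and the second bound in (6), yields
$$\prod_{i\in I}\xi_i\le n^n\varepsilon^{-N}\Delta_m,\qquad\qquad\prod_{i\in I}p_i\le n^n\Delta_0.\tag{9}$$

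Let $\beta\ge1$. Then (5) states that $\xi_i^\beta\ge p_i^{\beta-1}$. Combined with $a_i\le\|r_i\|$, it also gives $p_i\ge\varepsilon^\beta$. Hence $\xi_i\ge\varepsilon^{\beta-1}$, and (9) yields $\varepsilon^{\beta n-m}\le n^n\Delta_m$.

Let $\beta\le1$. Then (5) gives $\varepsilon^{1-\beta}\le\xi_i^\beta p_i^{1-\beta}$. Multiplying over $I$ and using both bounds in (9), we get $\varepsilon^{n-\beta m}\le n^n\Delta_m^\beta\Delta_0^{1-\beta}$. ∎

For $n\ge3$ and $m\le n/(1+\log n)$, part a) gives
$$\min_{i\in I}\|r_i\|_\infty\le13\,n^{-1/2}\,d_m\,\|r_{i_1}\| .$$
So, with logarithmic oversampling, $f$-greedy beats the Kolmogorov width by the factor $n^{-1/2}$ whatever the decay of the widths.

### 4.2 A power function estimate in $L^q$

For Sobolev kernels, the selection criterion also limits the size of the set on which the residual is large. The proof follows the pattern of Hedberg's argument [6], in which a radius is chosen pointwise from a maximal function.

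**Theorem 5.** *Let Assumption S hold, let $0\le\beta<1$ and $\theta:=(1-\beta)\nu/\tau$. If $u\in\mathcal H$ vanishes on a finite set $X\subset\Omega$, then*
$$\|u\|_{q_\beta}^{\beta+\theta}\le C\,\eta\,\|u\|^\theta,\qquad\text{where }\eta:=\sup_{x\in\Omega\setminus X}|u(x)|^\beta P_X(x)^{1-\beta}.$$
*The constant does not depend on $u$ or $X$.*

*Proof.* We start with a property of polynomials. Let $K$ be a cone with the aperture of Section 2.2, apex $0$ and radius $1$. Let $B^*$ be a closed ball in its interior. Equivalence of norms on $\Pi$ gives
$$|\pi(0)|+\|\nabla\pi\|_{L^\infty(K)}\le C\|\pi\|_{L^\infty(B^*)},\qquad\pi\in\Pi .$$
Hence there is $c_1\in(0,1]$, independent of $\pi$, such that the ball of radius $c_1$ around a maximizer of $|\pi|$ on $B^*$ lies in $K$, and $|\pi|\ge c_1|\pi(0)|$ on this ball.

Extend $u$ to $\mathbb R^d$ with $\|u\|_{H^\tau}\le C\|u\|$, and put $G:=G_u+t_0^{-\tau}|u|$. By Lemma 1, $\|G\|_2\le C\|u\|$. Take $x\in\Omega$ with $\lambda:=|u(x)|>0$ and $G(x)<\infty$, and define $t$ by
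$$t^\tau G(x)=c_1\lambda/4 .$$
Then $t\le t_0$, and some $\pi\in\Pi$ satisfies $|u-\pi|\le c_1\lambda/4$ on $B(x,t)$. In particular $|\pi(x)|\ge3\lambda/4$.

Apply the polynomial property to the cone of radius $t$ at $x$. It provides a ball $B(z,c_1t)\subset\Omega\cap B(x,t)$ on which $|u|\ge c_1\lambda/2$. This ball contains no point of $X$.

A smooth bump supported in this ball and equal to one at $z$ vanishes on $X$, and can be chosen with norm at most $Ct^{-\nu}$. Therefore $P_X(z)\ge ct^\nu$, and
$$\eta\ge c\,\lambda^\beta t^{(1-\beta)\nu}\ge c\,|u(x)|^{\beta+\theta}G(x)^{-\theta}.$$

Thus $|u|^{\beta+\theta}\le C\eta\,G^\theta$ almost everywhere in $\Omega$. Raise this to the power $2/\theta$ and integrate. The claim follows because $2(\beta+\theta)/\theta=q_\beta$. ∎

## 5 Convergence rates for greedy kernel interpolation

### 5.1 Exponentially decaying widths

Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and regularly varying of index $\alpha>0$. This means that $\varphi(xt)/\varphi(t)\to x^\alpha$ as $t\to\infty$, for every $x>0$. Examples are $c_0t^\alpha$ and $c_0t^\alpha\log(1+t)$. By monotonicity the convergence is uniform for bounded $x$. Moreover $\log n=o(\varphi(n))$.

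**Corollary 6.** *Let $d_m\le C_0e^{-\varphi(m)}$ for all $m\ge0$, and let $0<\beta<\infty$. There is a sequence $\delta_n\to0$, depending only on $\varphi$, $C_0$ and $\beta$, with the following property. For every $f\in\mathcal H$, every set $I$ of $n$ indices contains an $i$ with*
$$\|r_i\|_\infty\le e^{-(\kappa(\alpha,\beta)-\delta_n)\varphi(n)}\,\|r_i\| .$$
*In particular (3) holds. If in addition $|\langle f,u\rangle|\le A\|u\|_\infty$ for all $u\in\mathcal H$, then for every $n\ge1$,*
$$\|r_n\|\le A\,e^{-(\kappa(\alpha,\beta)-\delta_n)\varphi(n)} .$$

*Proof.* We may assume that $C_0\ge1$ and that no residual with index in $I$ vanishes. Fix $x\in[0,1)$ and take $m=\lfloor xn\rfloor$ in Theorem 4 b). Then
$$(\overline\beta n-\underline\beta m)\log\frac1\varepsilon\ge\sum_{j<n}\varphi(j)-\underline\beta\sum_{j<m}\varphi(j)-n\log(C_0n).$$
Divided by $n\varphi(n)$, the right-hand side tends to $(1-\underline\beta x^{1+\alpha})/(1+\alpha)$. This bound does not involve $k$, $f$ or $I$, and $x$ is arbitrary, so the first claim follows.

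For (3), take $I=\{n+1,\dots,2n\}$, and note that $d_m\le\|P_Z\|_\infty$ for every set $Z$ of $m$ points.

For the last claim, take $I=\{0,\dots,n-1\}$ and use $\|r_i\|^2=\langle f,r_i\rangle\le A\|r_i\|_\infty$ and $\|r_n\|\le\|r_i\|$. ∎

The last statement applies to kernel mean embeddings of finite signed measures, and hence to the greedy quadrature rules studied in [8].

### 5.2 Kernels of finite smoothness

For $0\le\beta<1$ and $1\le q\le\infty$ define
$$\gamma:=\frac\beta2+\frac\nu d,\qquad\qquad\rho(\beta,q):=\min\Big\{\frac\tau d,\ \gamma\Big(1+\frac d{q\nu}\Big)\Big\}.$$
The two terms in the minimum agree at $q=q_\beta$. So $\rho(\beta,q)=\tau/d$ if and only if $q\le q_\beta$. We also have $\gamma=(\beta+\theta)\tau/d$.

**Corollary 7.** *Let Assumption S hold, and let $0\le\beta<1$ and $f\in\mathcal H$. Every set $I$ of $n$ indices contains an $i$ such that, simultaneously for all $1\le q\le\infty$,*
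$$\|r_i\|_q\le Cn^{-\rho(\beta,q)}\|r_{\min I}\| .$$
*In particular (4) holds.*

*Proof.* We may again assume that no residual with index in $I$ vanishes. Put $R:=\|r_{\min I}\|$. From $\sum_{i\in I}a_i^2\le R^2$, (8) and (7) we get
$$\min_{i\in I}\eta_i\le\Big(\prod_{i\in I}a_i^\beta p_i\Big)^{1/n}\le Cn^{-\gamma}R^\beta .$$
Let $i$ attain this minimum. Theorem 5 gives $\|r_i\|_{q_\beta}\le Cn^{-\tau/d}R$, which covers all $q\le q_\beta$. Estimate (5) gives $\|r_i\|_\infty\le Cn^{-\gamma}R$. For $q_\beta<q<\infty$ use Hölder's inequality, noting that $\rho(\beta,q)$ is affine in $1/q$ on this range. ∎

**Remark.** Inserting (7) and (8) into [15, Theorem 8] also removes the logarithm from (1) for every kernel and every $\beta$, under the hypothesis of [15] alone.

The duality argument behind superconvergence [12] turns Corollary 7 into a native norm bound for every iterate. Let $Tg:=\int_\Omega k(\cdot,y)g(y)\,dy$, and let $q_\beta'\le2$ be the exponent conjugate to $q_\beta$.

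**Corollary 8.** *Under the assumptions of Corollary 7, for every $n\ge1$,*
$$\|r_n\|\le C\inf_{g\in L^{q_\beta'}(\Omega)}\big(\|f-Tg\|+n^{-\tau/d}\|g\|_{q_\beta'}\big).$$
*In particular, if $f=Tg$, then $\min_{n<i\le2n}\|r_i\|_q\le Cn^{-\tau/d-\rho(\beta,q)}\|g\|_{q_\beta'}$.*

*Proof.* Let $f\neq0$, fix $g$ and put $b_n:=\|f-Tg\|+n^{-\tau/d}\|g\|_{q_\beta'}$. Choose $i\in\{n,\dots,2n-1\}$ by Corollary 7. Then
$$\|r_{2n}\|^2\le\|r_i\|^2=\langle f-Tg,r_i\rangle+\int_\Omega g\,r_i\le Cb_n\|r_n\| .$$
Since $b_n\le2^{\tau/d}b_{2n}$, the ratios $y_n:=\|r_n\|/b_n$ satisfy $y_{2n}^2\le Cy_n$. Also $y_1\le\|f\|/b_1\le C$. So $y_n$ is bounded along the powers of two, and then for all $n$ by monotonicity of $\|r_n\|$. The second claim follows from Corollary 7. ∎

For $f=Tg$ and $0<\beta<1$, this improves the general native norm bound of [8] by the factor $n^{-(1-\beta)/2}$. The resulting uniform error bound improves by the same factor.

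## 6 Examples

### 6.1 Sharpness of the exponential rates

**Theorem 9.** *Let $\varphi$ be as in Section 5.1 and $0<\beta<\infty$. There is a constant $\kappa^*$, with $\kappa^*=\kappa(\alpha,\beta)$ if $\beta\ge1$ and $\kappa^*<1$ if $\beta<1$, for which the following holds. Some strictly positive definite kernel on a countable set has $d_m\le e^{-\varphi(m)}/(m+1)$ for all $m$, and admits for infinitely many $n$ a target with*
$$\min_{n<i\le2n}\|r_i\|_\infty\ge e^{-(\kappa^*+o(1))\varphi(n)}\|r_{n+1}\|>0 .$$

By [2, Theorem 4.1] we have $\inf_{|Z|\le m}\|P_Z\|_\infty\le(m+1)d_m$. So for $\varphi(m)=c_0m^\alpha$ these kernels also satisfy the hypothesis of (2).

*Proof.* A linearly independent family of vectors defines a strictly positive definite kernel through its inner products. We identify points with these vectors, so that evaluation is an inner product.

Put $t:=\varphi(n)$. In Steps 1–3 we fix $\kappa'$ and an integer $b$. For infinitely many $n$ we then construct at most $n+b+1$ vectors and a target such that
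$$d_m\le\bar d_m:=2\exp\Big(-t\Big(\frac{(m-b-1)_+}n\Big)^{\alpha}\Big),\qquad\min_{i<n}\|r_i\|_\infty\ge\tfrac12e^{-\kappa't},\qquad\|f\|^2\le n+b+1.\tag{10}$$
Bold letters denote orthonormal vectors.

*Step 1: $\beta=1$.* Take $\kappa'=1$ and $b=0$. Use the points $e^{-t}\mathbf e_j$ for $1\le j\le n$, and the target $f=\sum_j\mathbf e_j$. Then (10) is immediate.

*Step 2: $\beta>1$.* Write $\kappa=\kappa(\alpha,\beta)$. Since $1-x^{1+\alpha}\le(1+\alpha)(1-x)$, we have $\kappa\le1/\beta$. Let $\kappa'\in(\kappa,1)$ be arbitrary and $x:=(\kappa')^{1/\alpha}$. Then
$$\int_0^1\max\{\kappa',y^\alpha\}\,dy=\kappa'x+\frac{1-x^{1+\alpha}}{1+\alpha}\le\kappa'x+\kappa(\beta-x)<\beta\kappa'.$$
Fix $b$ so large that the mean $\mu$ of the numbers $\mu_l:=\max\{\kappa',(l/b)^\alpha\}$, $1\le l\le b$, is less than $\beta\kappa'$. Let $n=bN$ with $N\to\infty$.

By the geometric mean decomposition [7], any $b$ positive numbers are the singular values of a real triangular matrix whose diagonal entries all equal their geometric mean. Let $L$ be such a lower triangular matrix, with singular values $e^{-t\mu_l}$ and diagonal $p:=e^{-t\mu}$. Its spectral norm is at most $e^{-t\kappa'}=o(p^{1/\beta})$.

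The points are $\mathbf z_1,\dots,\mathbf z_{b+1}$ and $b$ groups of $N$ vectors,
$$y_{l,j}:=\tfrac12\mathbf z_l+\sum_{l'\le l}L_{ll'}\,\mathbf e_{l',j},\qquad1\le l\le b,\quad1\le j\le N .$$
The target is
$$f:=\sum_{l,j}\mathbf e_{l,j}+\sum_{l=1}^{b+1}w_l\mathbf z_l,\qquad p^{1/\beta}>w_1>\dots>w_{b+1}\ge\tfrac12p^{1/\beta}.$$

We claim that for large $n$ the algorithm selects $\mathbf z_1$, then all of group 1, then $\mathbf z_2$, then all of group 2, and so on. As long as this order is followed, selecting $\mathbf z_l$ or $y_{l,j}$ adds $\mathbf z_l$ or $\mathbf e_{l,j}$, respectively, to the trial space. The criterion then takes the following values at the unselected points.

- At $\mathbf z_l$ it equals $w_l^\beta$.
- At $y_{l,j}$, before $\mathbf z_l$ is selected, we have $P_i\ge\frac12$ and $|r_i|\le\frac12w_l+\sqrt b\,e^{-t\kappa'}$. The criterion is therefore at most $(\frac12+o(1))w_l^\beta$.
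- At $y_{l,j}$, after $\mathbf z_l$ is selected, we have $r_i=P_i=p$. The criterion equals $p$, which exceeds $w_1^\beta$.

The claim follows by induction. Thus $\mathbf z_{b+1}$ is selected last, and until then $\|r_i\|_\infty\ge w_{b+1}\ge\frac12e^{-\kappa't}$.

To bound the widths, let $0\le l<b$. Take the span of $\mathbf z_1,\dots,\mathbf z_{b+1}$ and, for each $j$, of the first $l$ right singular vectors of $L$ placed in the coordinates $\mathbf e_{1,j},\dots,\mathbf e_{b,j}$. This shows that
$$d_{b+1+lN}\le e^{-t\mu_{l+1}}\le\exp\big(-t((l+1)N/n)^\alpha\big).$$
Together with $d_0\le2$ and $d_{n+b+1}=0$, this gives (10).

*Step 3: $0<\beta<1$.* Take $b=0$. Fix an integer $K\ge2$ so large that $\kappa':=(1-1/K)^\alpha$ satisfies
$$\kappa'+(1-\beta)(\kappa'-K^{-\alpha})\ge1 .$$
Let $n=KN$, and put $\varepsilon:=e^{-\kappa't}$, $\sigma:=e^{-K^{-\alpha}t}$ and $p:=\varepsilon^{1-\beta}\sigma^\beta$. Then $\varepsilon\le p\le\sigma$.

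The points are $N$ pairs $(p\,\mathbf e_j,\ \sigma\mathbf e_j-\varepsilon\mathbf e_j')$, a further $n-2N$ vectors $\varepsilon\mathbf e_j''$, and the vector $\frac\varepsilon2\mathbf z$. The target has coefficient $\varepsilon/\sigma$ on each $\mathbf e_j$ and coefficient $1$ on all other basis vectors.

In each pair the criterion is initially $\varepsilon$ at the first point and $0$ at the second. It becomes $\varepsilon$ at the second point once the first is selected. It equals $\varepsilon$ at the points $\varepsilon\mathbf e_j''$, and $\varepsilon/2$ at $\frac\varepsilon2\mathbf z$. The latter point is therefore selected last, and the residual there equals $\varepsilon/2$ until then.

The first point of a pair has distance at most $p\varepsilon/\sigma\le e^{-t}$ from the line spanned by the second. Hence $d_0\le\sqrt2\,\sigma$, $d_N\le\varepsilon$ and $d_{n+1-N}\le e^{-t}$. This gives (10), and we set $\kappa^*:=\kappa'$.

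*Step 4: a single kernel.* We form the orthogonal union of a sequence of blocks, alternating between examples of the above type and single unit vectors. For $\beta>1$ we let $\kappa'\downarrow\kappa$ along the sequence.

Suppose that a block has $M_1$ points and is preceded by $M_0$ points. We multiply its vectors by
$$\delta:=\min_{0\le m<M_0+M_1}\frac{e^{-\varphi(m)}}{(m+1)\,\bar d_{(m-M_0)_+}},$$
where $\bar d_0:=1$ for a single vector. For $M_0\le m<M_0+M_1$, use the span of all earlier blocks together with an optimal subspace of dimension $m-M_0$ for the present block. All vectors of this block and of later blocks lie within $e^{-\varphi(m)}/(m+1)$ of this space. This proves the bound on the widths.

For fixed $M_0$ and $b$, the uniform convergence of $\varphi(xn)/\varphi(n)$ shows that $\delta\ge e^{-o(\varphi(n))}$ as $n\to\infty$. We choose the block sizes successively so large that this holds along the sequence, and so that $b\le n$.

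A target supported in one block has zero residual on all other blocks, and scaling a block does not change the order of selection within it. By (10), such a target satisfies
$$\min_{i<n}\|r_i\|_\infty\ge e^{-(\kappa^*+o(1))\varphi(n)}\|f\| .$$

Finally, add to $f$ sufficiently large multiples of $n+1$ of the single vectors. These points are selected first, after which the residual is the original $f$. This moves the estimate to the window $n<i\le2n$. ∎

In particular, among the algorithms with $0<\beta<\infty$, only $f$-greedy attains the full exponent for all kernels.

### 6.2 Sharpness of the $L^q$ rates

The next lower bound holds for every Sobolev kernel.

**Theorem 10.** *Let Assumption S hold and $0\le\beta<1$. For each $n\ge2$ there is an $f$ with $\|f\|\le1$ such that the $\beta$-greedy residuals satisfy, for all $i\le n$ and $1\le q\le\infty$,*
$$\|r_i\|_q\ge c\max\big\{n^{-\tau/d},\ (\log n)^{-\tau/d}\,n^{-\gamma(1+d/(q\nu))}\big\}.$$
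*Hence the exponent $\rho(\beta,q)$ cannot be increased for any $q$.*

*Proof.* *Step 1: oscillating functions.* Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and put $\phi:=\Delta^M\psi$. Divide a cube $Q\subset\Omega$ of side $\ell\le1$ into $J$ congruent cubes $y+[0,h]^d$, and set
$$g_{Q,J}:=J^{-1/2}h^\nu\sum_y\phi\big((\cdot-y)/h\big).$$
The summands have disjoint supports, and $\|g_{Q,J}\|_2=ch^\tau$. Interpolating between $L^2$ and $H^{\pm2M}$ gives two further facts. A partial sum with $J'$ terms has native norm at most $C(J'/J)^{1/2}$, and $\|g_{Q,J}\|_{H^{-\tau}(\mathbb R^d)}\le Ch^{2\tau}$.

Hence there is $c_*>0$ such that $\|s\|\le c_*$ implies $\int_Q(g_{Q,J}-s)\,g_{Q,J}\ge ch^{2\tau}$. Since $|g_{Q,J}|\le CJ^{-1/2}h^\nu$, Hölder's inequality gives
$$\|g_{Q,J}-s\|_{L^q(Q)}\ge cJ^{-\tau/d}\ell^{\nu+d/q}\qquad\text{whenever }\|s\|\le c_*.\tag{11}$$

*Step 2: points in a small cube.* Let $D:=\dim\Pi$, and let $Z\subset Q$ be a scaled copy of a fixed $\Pi$-unisolvent set of $D$ points in the unit cube. If $u\in\mathcal H$ vanishes on $Z$, then Lemma 1, applied to an extension of $u$, gives
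$$\|u\|_{L^\infty(Q)}\le C\min_{\pi\in\Pi}\|u-\pi\|_{L^\infty(Q)}\le C\ell^\tau\inf_QG_u\le C_1\ell^\nu\|u\| .$$
So the set $\{k(\cdot,x):x\in Q\}$ has $D$-th width at most $\omega:=C_1\ell^\nu$.

Suppose that $N>D$ selected points lie in $Q$, each with $p_i\ge2\omega$. Apply (8) and Lemma 2 to these points, and use $\sum_{j\le D}\sigma_j^2\le N$. This gives
$$(2\omega)^{2N}\le\Big(\frac ND\Big)^D\Big(\frac N{N-D}\Big)^{N-D}\omega^{2(N-D)}\le2^N\omega^{2(N-D)} .$$
The number of such points is therefore at most
$$\max\{D,\ 2D\log_2(1/\omega)\}.\tag{12}$$

*Step 3: the target.* Let $f:=g_{Q_1,J_1}+g_{Q_2,J_2}$ with disjoint cubes $Q_1,Q_2\subset\Omega$. The cube $Q_1$ is fixed, and the side $\ell$ of $Q_2$ is given by $\ell^\nu=c_2n^{-\gamma}$. The numbers $J_1$ and $J_2$ are the smallest $d$-th powers of integers exceeding $K_1n$ and $K_2\log n$. We will choose $K_1$, $c_2$ and $K_2$ in this order. The bound $\|f\|\le C$ does not depend on them.

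The sum of those bumps whose support meets $X_i$ interpolates $f$ on $X_i$. Since $s_i$ is the interpolant of minimal norm,
$$\|s_i\|\le C(i/J_1)^{1/2}+C\big(|X_i\cap Q_2|/J_2\big)^{1/2}.\tag{13}$$
Choose $K_1$ so that the first term is at most $c_*/2$ for $i\le n$.

If $\|s_i\|\le c_*$, then (11) on $Q_1$ gives $\|r_i\|_{q_\beta}\ge cn^{-\tau/d}$. Theorem 5 then yields $\eta_i\ge cn^{-\gamma}$, and so
$$p_i\ge\eta_i\|f\|^{-\beta}\ge c_3n^{-\gamma},$$
with $c_3$ independent of $c_2$ and $K_2$. Choose $c_2\le c_3/(2C_1)$, and small enough that $Q_2$ fits into $\Omega\setminus Q_1$ with $\ell\le1$.

Now let $i\le n$, and assume that $\|s_j\|\le c_*$ for all $j<i$. Then $p_j\ge2\omega$ for these $j$, so (12) gives $|X_i\cap Q_2|\le C_4\log n$, with $C_4$ independent of $K_2$. For $K_2$ large enough, (13) gives $\|s_i\|\le c_*$.

By induction, $\|s_i\|\le c_*$ for all $i\le n$. Applying (11) on $Q_1$ and on $Q_2$ gives the two lower bounds. Normalizing $f$ does not change the selected points. ∎

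For the target $g_{Q_1,J_1}$ alone, (11) and (13) apply to any set of at most $n$ points. The order $n^{-\tau/d}$ in (4) is therefore optimal among all choices of interpolation points, even those that depend on the target.

## 7 Conclusion and outlook

A determinant estimate for the normalized residuals gave the exact worst-case exponential rate of the $\beta$-greedy algorithms for all $1\le\beta<\infty$. In particular, $f$-greedy inherits the full exponent of the Kolmogorov widths. For Sobolev kernels and $\beta<1$, a maximal function estimate gave the exact convergence exponent in every $L^q$, together with improved native norm rates.

Some questions are not settled here. For $0<\beta<1$ we have only shown that the best exponential constant lies in $[\kappa(\alpha,\beta),1)$. Theorem 9 concerns the class of all kernels with a given bound on the widths, so a particular kernel may behave better. For $q>q_\beta$ the upper and lower bounds differ by a power of $\log n$. Finally, our results do not change the rate of [15] for $f/P$-greedy.

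## References

[1] M. Barrault, Y. Maday, N. C. Nguyen, A. T. Patera. An 'empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations. *C. R. Math.* 339, 2004.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 2011.

[3] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.

[4] R. DeVore, R. Sharpley. Maximal functions measuring smoothness. *Mem. Amer. Math. Soc.* 47(293), 1984.

[5] B. Haasdonk, G. Santin, T. Wenzel, D. Winkle. Refined rates of convergence for target-data dependent greedy generalized interpolation with Sobolev kernels. arXiv:2601.20407, 2026.

[6] L. I. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.* 36, 1972.

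[7] Y. Jiang, W. W. Hager, J. Li. The geometric mean decomposition. *Linear Algebra Appl.* 396, 2005.

[8] T. Karvonen, G. Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.

[9] Y. Li, J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.* 34, 2024.

[10] S. Neumayer, K. Pozharska, T. Ullrich. Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578, 2026.

[11] G. Santin, T. Wenzel, B. Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. *SIAM J. Numer. Anal.* 62, 2024.

[12] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.* 68, 1999.

[13] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

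[14] T. Wenzel, G. Santin, B. Haasdonk. A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution. *J. Approx. Theory* 262, 2021.

[15] T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.* 57, 2023. arXiv:2105.07411.
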